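# DEPENDENCE-ADAPTIVE WITNESS AGGREGATION FROM GAUSSIAN P-VALUES ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Witness statistics computed on one held-out sample are approximately jointly Gaussian and often strongly correlated. Their maximum is usually calibrated from an estimated covariance or by resampling. We determine what can be done, for jointly Gaussian statistics, from a single vector of p-values. We first characterize Gaussian order statistics: whatever the correlation matrix, the sorted values of $m$ standard Gaussians resemble those of independent Gaussians with repetitions, up to a margin of $(1+o(1))\sqrt{\log\log m}$. This gives a test that is valid under every correlation matrix and is uniformly most powerful among symmetric valid rules, up to shifts of the z-scores by that margin. The margin is sharp. We then construct thresholds that control the familywise error rate under every correlation matrix. If $w$ bounds the expected null maximum and $m$ is unrestricted, the minimax detection boundary from p-values alone is, to first order, $w$ for nonnegative signals and $\sqrt{w^2+2\log s}$ for $s$ signals of arbitrary sign. The first value matches the maximum test with known covariance. The threshold that attains these boundaries is also valid in finite samples for paired two-sample statistics, with any number of witnesses and no moment conditions. Its constants are large, so we give two companion thresholds with small constants.

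## 1 INTRODUCTION

A witness test compares two distributions by learning a function on part of the data and testing its mean difference on the rest (Kübler et al., 2022). Different witnesses detect different discrepancies, so it is natural to learn many and reject when any one is informative. Anonymous (2026) develops this approach and notes that generic p-value combinations can mishandle the dependence among the witnesses. That work therefore aggregates them through their estimated covariance.

The loss from ignoring dependence can be unbounded. Suppose one witness is informative and the other $m-1$ are copies of an uninformative one. A maximum test calibrated with the covariance needs a signal of constant size. The Bonferroni, Simes (1986) and Cauchy (Liu & Xie, 2020) rules need a signal near $\sqrt{2\log m}$. Under arbitrary dependence this cannot be repaired, because no valid symmetric merging function is smaller than the Simes function (Vovk et al., 2022).

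Witness statistics, however, are jointly Gaussian in the limit. This raises a basic question: *which rules can be calibrated from one Gaussian vector, with no knowledge of its correlation matrix, and how close do they come to knowing that matrix?* The question arises whenever only the p-values of several tests on shared data are available.

Our key observation is that Gaussian dependence leaves a rigid pattern in the sorted statistics. They are nearly symmetric about zero. Moreover, if $k$ of them reach a level $t$, then roughly $ke^{(t^2-y^2)/2}$ or more must reach each level $y\in[0,t]$. A first-order form of the case $k=1$ follows from Chatterjee et al. (2013). We prove both constraints at every rank and show that, up to a small margin, there are no others. The observed values therefore certify an upper bound on the null maximum. Table 1 summarizes the consequences.

Table 1: Largest signal required for consistent detection, to first order. Here $w\to\infty$ bounds the expected null maximum.

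| Procedure | Uses $\Sigma$ | Nonnegative signals | $s$ signals of any sign |
|---|---|---|---|
| Bonferroni | no | $\sqrt{2\log m}$ | $\sqrt{2\log m}$ |
| Calibrated maximum | yes | $w$ | $w$ |
| Window threshold (minimax without $\Sigma$, $m$ unrestricted) | no | $w$ | $\sqrt{w^2+2\log s}$ |

We make the following contributions. All concern jointly Gaussian statistics unless stated otherwise.

- **A characterization of null order statistics.** We identify the shapes that a sorted Gaussian vector can take, with a matching converse (Theorem 1).
- **An essentially most powerful rule.** One valid test rejects wherever any symmetric valid rule rejects with a margin of $(1+o(1))\sqrt{\log\log m}$. The leading constant is optimal (Theorem 2).
- **Thresholds that adapt to dependence.** Three thresholds control the familywise error rate under every correlation matrix. One comes within a constant of the calibrated threshold for nonnegative signals. Another comes within $o(1)$ when $\log(s+1)=o(w)$. The third remains valid for non-Gaussian paired witness statistics (Theorems 3 and 4).
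- **The price of an unknown covariance.** The last row of Table 1 cannot be improved by any valid rule (Theorem 5).

## 2 PRELIMINARIES

Let $\hat f_1,\dots,\hat f_m$ be witnesses learned on a fitting sample, and let $Z_j$ be the standardized held-out mean difference of $\hat f_j$ between distributions $P$ and $Q$. We study the limiting model

$$Z=\mu+W,\qquad W\sim N(0,\Sigma),\tag{1}$$

where $\Sigma$ is an unknown, possibly singular, correlation matrix. The null $P=Q$ gives $\mu=0$. In general, write $H=\{j:\mu_j=0\}$. Population witnesses are oriented to have nonnegative mean difference, which motivates the special case $\mu\ge0$. Learned witnesses need not inherit this property.

Fix $\alpha\in(0,1/2)$. Let $\bar\Phi$ be the standard normal upper tail and $\zeta_\alpha=\bar\Phi^{-1}(\alpha)$. The entries of a vector $z$ in decreasing order are $z_{(1)}\ge\dots\ge z_{(m)}$.

**Combination rules.** The p-values $\bar\Phi(Z_j)$ carry the same information as $Z$. A *rule* is thus a measurable map $\psi:\mathbb R^m\to\{0,1\}$, where $1$ means rejection. It is *valid* if $\mathbb P(\psi(W)=1)\le\alpha$ for every $\Sigma$, and *symmetric* if it ignores the order of the coordinates. It *rejects $z$ with margin $r$* if $\psi(z')=1$ whenever $\|z'-z\|_\infty\le r$.

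**The calibrated maximum.** Let $t^+$ and $t^*$ be the $1-\alpha$ quantiles of $\max_jW_j$ and $\max_j|W_j|$. These are the critical values targeted by the Max-Var statistic of Anonymous (2026) and by the resampling method of Westfall & Young (1993). By Gaussian concentration, both differ from

$$w(\Sigma)=\mathbb E\max_j|W_j|$$

by at most a constant depending on $\alpha$.

**Repetition matrices.** We call $\Sigma$ a *repetition matrix* if $W$ consists of independent standard Gaussians, each repeated some number of times.

## 3 METHODOLOGY

We first describe the shapes that a sorted null vector can take, and test for departures from them. We then use the same constraints to bound the null maximum.

### 3.1 GAUSSIAN PROFILES

A *profile* is a vector $q_1\ge\dots\ge q_m$ such that

$$q_k=-q_{m+1-k}\quad\text{and}\quad k\mapsto k\,e^{(q_k)_+^2/2}\ \text{ is nondecreasing}.\tag{2}$$

The quantity $ke^{q_k^2/2}$ is roughly the number of independent Gaussians needed to produce $k$ values above $q_k$. Condition (2) says that the extreme values never suggest more tests than the moderate values do.

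Put

$$\kappa_m=8+\sqrt{2\log\{4(1+\sqrt{2\log m})/\alpha\}}=(1+o(1))\sqrt{\log\log m}.$$

The **profile test** rejects if no profile $q$ satisfies $\max_k|Z_{(k)}-q_k|\le\kappa_m$.

**Remark 1.** *The test takes $O(m\log m)$ time. Let $h=\lfloor m/2\rfloor$, $c_k=\min\{Z_{(k)},-Z_{(m+1-k)}\}+\kappa_m$ for $k\le h$, and $c_{h+1}=0$. Reject if some $c_k<0$. Otherwise $q_k=\min_{k\le l\le h+1}\{c_l^2+2\log(l/k)\}^{1/2}$ gives the largest first half of a profile with $q_k\le c_k$, and only this profile needs to be checked.*

### 3.2 DEPENDENCE-ADAPTIVE THRESHOLDS

**Window threshold.** For integers $y$ and $u\ge0$, let

$$r_{y,u}=12\sqrt{\log\{8(|y|+u+2)^3/\alpha\}}.$$

Call $(y,u)$ *thin* if $[y-r_{y,u},\,y+r_{y,u}]$ contains at most $e^{u^2/2}$ of the $Z_j$. Define

$$\hat t_{\rm win}=\min_{(y,u)\text{ thin}}\left\{\sqrt{y^2+u^2}+r_{y,u}\right\}.$$

A thin window holds too few points to be compatible with a null maximum much larger than $\sqrt{y^2+u^2}$.

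**Spacing threshold.** Let $a_1\ge\dots\ge a_m$ be the sorted $|Z_j|$, and set $a_{m+1}=0$. With $L_k=\log\{(k+1)^3/\alpha\}$, define

$$\hat t_{\rm sp}=\min_{1\le k\le m}\frac{a_{k+1}+2\sqrt{a_{k+1}^2+6L_k}}{3}.$$

**Mirror threshold.** Define

$$\hat t_{\rm mir}=2\zeta_\alpha-\min_jZ_j.$$

The first two procedures flag witness $j$ when $|Z_j|$ exceeds the threshold. The third flags it when $Z_j$ does. Each rejects $P=Q$ when it flags some witness.

## 4 THEORETICAL RESULTS

Model (1) is assumed throughout, except in Theorem 3(b). We begin with the structure of the null.

**Theorem 1 (Null profiles).**

*(a) For every $m$ and $\Sigma$ there is a profile $q$ with $\max_k|\mathbb EW_{(k)}-q_k|\le7$ and*

$$\mathbb P\Big(\max_k|W_{(k)}-q_k|>\kappa_m\Big)\le\alpha.$$

*(b) For every $\eta\in(0,1)$ there is a constant $c_\eta$ with the following property. For every $m$ and every profile $q$, some repetition matrix gives*

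$$\mathbb P\Big(\max_k|W_{(k)}-q_k|>c_\eta\Big)\le\eta.$$

At this resolution, repetition is the only form of Gaussian dependence visible in the sorted values. Since the description is both necessary and sufficient, it determines the best possible rule.

**Theorem 2 (Optimality of the profile test).**

*(a) The profile test is valid. If any symmetric valid rule rejects $z$ with margin $\kappa_m+c_{1/4}$, then the profile test rejects $z$.*

*(b) Fix $\varepsilon\in(0,1)$ and let $m$ be large enough. For every valid rule $\psi^*$ there is a point that $\psi^*$ accepts and that some symmetric valid rule rejects with margin $(1-\varepsilon)\sqrt{\log\log m}$.*

Part (a) holds pointwise, so it applies to every alternative. The profile test has at least the power that any symmetric valid rule retains when each z-score may be shifted adversarially by the margin. Such shifts change polynomially small p-values only by factors $m^{o(1)}$. Part (b) shows that no valid rule has this property with a smaller leading constant.

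**Theorem 3 (Familywise error control).**

*(a) For all $m$, $\mu$ and $\Sigma$, each procedure of Section 3.2 flags an index in $H$ with probability at most $\alpha$.*

*(b) Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent held-out observations. Put*

$$D_{ij}=\hat f_j(X_i)-\hat f_j(Y_i),\qquad Z_j=\frac{\sum_iD_{ij}}{(\sum_iD_{ij}^2)^{1/2}},$$

*with $0/0=0$. Condition on the fitting sample, and let $H$ be any set such that $(\hat f_j)_{j\in H}$ has the same joint law under $P$ and $Q$. Then the window procedure flags an index in $H$ with probability at most $\alpha$, for all $n$ and $m$.*

In particular, the window test has level $\alpha$ under $P=Q$ for arbitrary learned witnesses, with no moment or eigenvalue conditions.

For the next result, put $M=\max_j|W_j|$ and $M_H=\max_{j\in H}|Z_j|$, with $M_H=0$ if $H$ is empty. Let $\Lambda(T)=\sqrt{\log\{(2+T)/\alpha\}}$.

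**Theorem 4 (Power guarantee).**

*(a) Suppose at most $s$ means are nonzero, where $1\le s\le m$. With $T=\sqrt{M_H^2+2\log s}$,*

$$\hat t_{\rm win}\le T+122\,\Lambda(T).$$

*For every $t>0$, we have $\hat t_{\rm sp}\le t+2L_s/t$ on the event $M_H\le t$. Consequently, for every $j$,*

$$\mathbb P(|Z_j|>\hat t_{\rm sp})\ \ge\ \mathbb P(|Z_j|>t^*,\ M_H\le t^*)-2L_s/t^*.\tag{3}$$

*(b) Suppose $\mu\ge0$. Then $\hat t_{\rm win}\le M+122\,\Lambda(M)$ and $\mathbb P(\hat t_{\rm mir}\le t^++2\zeta_\alpha)\ge1-\alpha$.*

None of these bounds involves $m$. The probability on the right of (3) is the chance that the calibrated maximum finds witness $j$ while making no false discovery. When $\log(s+1)=o(t^*)$, the spacing procedure finds witness $j$ with at least this probability, up to $o(1)$, under any correlation structure.

It remains to ask whether the term $2\log s$ is necessary. Let $\mathcal A(w,s,\Delta)$ contain all triples $(m,\mu,\Sigma)$ with $w(\Sigma)\le w$, $\|\mu\|_\infty\ge\Delta$ and at most $s$ nonzero means. Define $\mathcal A_+(w,\Delta)$ in the same way, with $\mu\ge0$ in place of the sparsity condition. The dimension $m$ is unrestricted in both classes.

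**Theorem 5 (Detection boundary).** *Let $w\to\infty$, let $s=s(w)$ be any positive integer, and fix $c>0$. Consider either class*

$$\mathcal A\big(w,\ s,\ c\sqrt{w^2+2\log s}\big)\qquad\text{or}\qquad\mathcal A_+(w,\ cw).$$

*(a) If $c>1$, the worst-case Type-II error of the window test tends to zero.*

*(b) If $c<1$, the worst-case Type-II error of any family of valid rules stays bounded away from zero. The rules may depend on $m$, $w$ and $s$, and need not be symmetric.*

With known $\Sigma$, the two-sided maximum test is consistent on both classes at signal $cw$ for every $c>1$. The window test, which knows neither $w$ nor $s$, recovers this guarantee for all nonnegative signals. For signals of arbitrary sign, the guarantee can be recovered from p-values alone if and only if $\log s=o(w^2)$.

## 5 CONCLUSION

One vector of Gaussian p-values reveals enough about its own dependence to calibrate the maximum test to first order, provided the signals are nonnegative or sufficiently few. The underlying constraints on order statistics are complete up to a sharp margin.

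Two limitations should be noted. The profile test and the window threshold have large constants, so their value is theoretical, and the spacing and mirror thresholds are the candidates for practical use. Also, our benchmark is the calibrated maximum. Whitened statistics such as Hotelling's can use a known covariance in further ways, and we do not claim to match them.

## REFERENCES

Anonymous. Adaptive two-sample testing via dependence-aware witness aggregation. Submission to ICLR 2027, 2026.

R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Annals of Statistics*, 43(5), 2015.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

S. Chatterjee, A. Dembo, and J. Ding. On level sets of Gaussian fields. *arXiv:1310.5175*, 2013.

B. Efron. Correlation and large-scale simultaneous significance testing. *Journal of the American Statistical Association*, 102(477), 2007.

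B. Efron, R. Tibshirani, J. D. Storey, and V. Tusher. Empirical Bayes analysis of a microarray experiment. *Journal of the American Statistical Association*, 96(456), 2001.

J. L. Ellis, J. Pecanka, and J. J. Goeman. Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics*, 21(2), 2020.

H. Finner and V. Gontscharuk. Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. *Journal of the Royal Statistical Society B*, 71(5), 2009.

J. M. Kübler, W. Jitkrittum, B. Schölkopf, and K. Muandet. A witness two-sample test. In *AISTATS*, 2022.

M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

J. D. Lee, D. L. Sun, Y. Sun, and J. E. Taylor. Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 44(3), 2016.

Y. Liu and J. Xie. Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. *Journal of the American Statistical Association*, 115(529), 2020.

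N. Meinshausen, M. H. Maathuis, and P. Bühlmann. Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *Annals of Statistics*, 39(6), 2011.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. J. Simes. An improved Bonferroni procedure for multiple tests of significance. *Biometrika*, 73(3), 1986.

J. E. Taylor, J. R. Loftus, and R. J. Tibshirani. Inference in adaptive regression via the Kac–Rice formula. *Annals of Statistics*, 44(2), 2016.

V. Vovk, B. Wang, and R. Wang. Admissible ways of merging p-values under arbitrary dependence. *Annals of Statistics*, 50(1), 2022.

Z. Wei. Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. *arXiv:2611.40273*, 2026.

P. H. Westfall and S. S. Young. *Resampling-Based Multiple Testing*. Wiley, 1993.

X. Zhang. Exact Simes inequalities for two-sided Gaussian tests. *arXiv:2611.02513*, 2026.

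## A Additional Related Work

**Unknown Gaussian correlation.** Recent work studies whether classical rules remain valid. Wei (2026) bounds the size of the two-sided Simes test by $e\alpha$ under every correlation matrix. Zhang (2026) proves its exact validity at sufficiently small levels for each $m$. These results do not lower the threshold for an isolated signal. Meinshausen et al. (2011) prove oracle optimality of the Westfall–Young method under sparsity and block dependence, but that method resamples the raw data.

**Level sets of Gaussian fields.** Chatterjee et al. (2013) compute, to first order, the expected supremum of an independent copy of a field over its high level sets. This bounds the size of those sets from below and is the closest precursor of Theorem 1(a). We share their use of a correlated copy. Hypercontractivity is also an established tool for Gaussian extremes (Chatterjee, 2014). We add the comparison between arbitrary ranks with constant error, the converse, the sharp margin and the statistical consequences.

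**Origins of the thresholds.** The window threshold resembles a Bonferroni correction in which the number of nulls is bounded by the smallest ratio of empirical to null density (Efron et al., 2001). Related plug-in and conditional Bonferroni procedures have been studied under restrictions on the dependence (Finner & Gontscharuk, 2009; Ellis et al., 2020). Efron (2007) reads the effect of correlation from the center of the histogram. Using negative statistics as controls is familiar from Barber & Candès (2015). The conditioning step in Lemma D.1 comes from selective inference (Lee et al., 2016; Taylor et al., 2016), where the truncation point is computed from a known covariance.

## B Proof of Theorem 1

**Notation.** Write $W_j=\langle v_j,\xi\rangle$ with $\|v_j\|_2\le1$. Under (1), $\xi$ is standard Gaussian. For Theorem 3(b) we also allow $\xi$ to consist of independent uniform signs. For $|\rho|<1$, a *$\rho$-correlated copy* $\xi'$ has the law of $\xi$, and the pairs $(\xi_i,\xi_i')$ are independent with correlation $\rho$. They are jointly Gaussian in the Gaussian case. Put $W_j'=\langle v_j,\xi'\rangle$. We use four standard facts, for $x\ge0$.

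- **(F1)** If $\xi$ is Gaussian and $F$ is 1-Lipschitz, then $\mathbb P(F>\mathbb EF+x)\le e^{-x^2/2}$ and $\mathbb P(F>\operatorname{med}F+x)\le\bar\Phi(x)$ (Ledoux, 2001, Chapter 2).
- **(F2)** In both cases, a convex 1-Lipschitz $F$ satisfies $\mathbb P(|F-\operatorname{med}F|>x)\le4e^{-x^2/16}$. For signs this is Talagrand's inequality (Ledoux, 2001, Corollary 4.10).
- **(F3)** In both cases, $\mathbb P(W_j\ge x)\le e^{-x^2/2}$. Given $\xi'$, each tail of $W_j-\rho W_j'$ obeys the same bound. For signs this is Hoeffding's inequality.
- **(F4)** In both cases, $\mathbb P(\xi'\in E_1,\ \xi\in E_2)\le\mathbb P(\xi\in E_1)^{1/p_1}\mathbb P(\xi\in E_2)^{1/p_2}$ whenever $p_1,p_2\ge1$ and $(p_1-1)(p_2-1)=\rho^2$. This is two-function hypercontractivity (O'Donnell, 2014, Sections 10.1 and 11.1). Negative $\rho$ follows by replacing $\xi$ with $-\xi$.

Each order statistic is 1-Lipschitz in $W$ for the supremum norm, and hence 1-Lipschitz in $\xi$.

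**Outline.** A coordinate that is large in $W'$ remains fairly large in $W$. By Lemma B.1, it is nevertheless unlikely to belong to any short list chosen from $W$. Many coordinates of $W$ must therefore be at least as large. For the converse, we use one block of repeated variables for each integer level.

*Proof of Theorem 1(a).* Let $e_k=\mathbb EW_{(k)}$. This sequence is nonincreasing, and $e_k=-e_{m+1-k}$ because $-W$ has the law of $W$.

*Comparison of two ranks.* We claim that for $k\le l$,

$$e_k\le\sqrt{(e_l)_+^2+2\log(l/k)}+7.\tag{4}$$

Put $u=\sqrt{2\log(l/k)}$ and $t=e_k-2$. If $t\le u+3$, the claim is immediate. Otherwise choose $\rho\in(0,1)$ with $\sqrt{1-\rho^2}\,t=u+3$, and take a $\rho$-correlated copy.

Break ties by index. Let $J$ be drawn uniformly from the top $k$ indices of $W'$. Let $A$ contain those of the top $k$ indices with $W_j'\ge t$, and let $B$ contain the top $l$ indices of $W$. Lemma B.1 gives

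$$\mathbb P(J\in A\cap B)=\mathbb E|A\cap B|/k\le e^{-9/8}.$$

By (F1) and (F3), each of the events

$$J\notin A,\qquad W_J<\rho W_J'-2,\qquad W_{(l)}>e_l+2$$

has probability at most $e^{-2}$. Since $3e^{-2}+e^{-9/8}<1$, some outcome avoids all four events. For that outcome,

$$\rho t-2\le W_J\le W_{(l)}\le e_l+2.$$

Hence $t^2\le\{(e_l)_++4\}^2+(u+3)^2$. The triangle inequality in $\mathbb R^2$ gives $t\le\sqrt{(e_l)_+^2+u^2}+5$, which is (4).

*Construction of the profile.* Define

$$\tilde q_k=\min_{k\le l\le m}\sqrt{(e_l)_+^2+2\log(l/k)}.$$

By (4), $0\le(e_k)_+-\tilde q_k\le7$. The sequence $\tilde q_k^2+2\log k$ is a minimum over a shrinking set, so it is nondecreasing.

We also have $\tilde q_{k+1}\le\tilde q_k$. This is clear if the minimum for $k$ is attained at some $l>k$. Otherwise $\tilde q_k=(e_k)_+\ge(e_{k+1})_+\ge\tilde q_{k+1}$.

For $k\ge(m+1)/2$ we have $e_k\le0$, so $\tilde q_k=0$. Thus $q_k=\tilde q_k-\tilde q_{m+1-k}$ satisfies $(q_k)_+=\tilde q_k$ and is a profile. Since $e_k=(e_k)_+-(e_{m+1-k})_+$, we get $|q_k-e_k|\le7$.

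*Simultaneous concentration.* All $e_k$ satisfy $|e_k|\le\sqrt{2\log m}$. Grouping the ranks by $\lfloor e_k\rfloor$ therefore gives at most $2+2\sqrt{2\log m}$ intervals. In each interval, apply (F1) to the upper tail at the first rank and the lower tail at the last rank. Monotonicity in $k$ gives

$$\mathbb P\Big(\max_k|W_{(k)}-e_k|>1+x\Big)\le4(1+\sqrt{2\log m})\,e^{-x^2/2}.$$

Taking $x=\kappa_m-8$ completes the proof. □

*Proof of Theorem 1(b).* For integers $i\ge1$, let $N_i=\#\{k:q_k\ge i\}$. Since $q_m\le0$, we have $N_i<m$. Suppose $N_h\ge1$. Comparing rank $N_h$ with ranks $m$ and $N_i+1$ in (2) gives

$$N_he^{h^2/2}\le m,\qquad N_he^{h^2/2}\le2N_ie^{i^2/2}\quad(1\le i<h).\tag{5}$$

*Construction.* For each $h\ge2$ with $N_h\ge1$, form a block of $n_h=\lfloor e^{(h-2)^2/2}\rfloor$ independent Gaussians, each repeated $N_h$ times. Note that $n_h\le e^{h^2/2}e^{2-2h}$. By (5), the blocks use at most $m\sum_{h\ge2}e^{2-2h}<m/2$ coordinates. Fill the remaining coordinates, of which there are at least $(m+1)/2$, with copies of one further Gaussian $\xi_0$.

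*A good event.* For $x\ge1$, consider the following conditions.

1. $|\xi_0|\le x$, and the maximum of each block $h$ is within $x$ of $h-2$.
2. For each $i\ge1$, at most $N_i$ coordinates from the blocks $h>i$ exceed $i+x$.

The probability that block $h$ violates condition 1 depends only on $h$ and $x$, and tends to zero as $x\to\infty$. By Lemma B.2, it is bounded by a sequence summable in $h$. Dominated convergence shows that condition 1 fails with probability tending to zero, uniformly in $m$ and $q$.

By (5), the expected count in condition 2 is at most $2N_ie^{-x^2/2}\sum_{h>i}e^{2-2h}$. Markov's inequality and a sum over $i$ bound its failure probability by an absolute constant times $e^{-x^2/2}$. Choose $x$, depending only on $\eta$, so that both conditions hold with probability at least $1-\eta/2$.

*Order statistics on the good event.* Let $k\le(m+1)/2$, so that $q_k\ge0$. For $i=\lfloor q_k\rfloor+1$, at most $N_i<k$ coordinates exceed $i+x$. Hence $W_{(k)}\le q_k+1+x$.

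If $q_k\ge2$, the maximum of block $h=\lfloor q_k\rfloor$ occurs $N_h\ge k$ times, so $W_{(k)}\ge q_k-3-x$. If $q_k<2$, then $W_{(k)}\ge\xi_0\ge q_k-2-x$.

The same argument for $-W$ covers the remaining ranks. Take $c_\eta=3+x$. □

### B.1 Technical lemmas

**Lemma B.1.** *Let $\xi$ be Gaussian or a sign vector, with a $\rho$-correlated copy $\xi'$. Let $A\subseteq\{j:W_j'\ge t\}$ be determined by $\xi'$, with $|A|\le k$. Let $B$ be determined by $\xi$, with $|B|\le ke^{u^2/2}$, where $u\ge0$. If $x>0$ and $\sqrt{1-\rho^2}\,t\ge u+x$, then*

$$\mathbb E|A\cap B|\le ke^{-x^2/8}.$$

*Proof.* Put $\sigma^2=1-\rho^2$, $\pi_j=\mathbb P(j\in A)$ and $\nu_j=\mathbb P(j\in B)$. By (F3), $\pi_j\le e^{-t^2/2}$. For $\theta\in(0,1)$, apply (F4) with

$$\frac1{p_2}=\theta,\qquad\frac1{p_1}=\frac{1-\theta}{1-\theta\sigma^2}\ge(1-\theta)(1+\theta\sigma^2).$$

This gives

$$\mathbb P(j\in A\cap B)\le\pi_j^{1-\theta}\nu_j^{\theta}\,e^{-\theta(1-\theta)\sigma^2t^2/2}.$$

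Hölder's inequality gives $\sum_j\pi_j^{1-\theta}\nu_j^\theta\le ke^{\theta u^2/2}$. With $b=u+x\le\sigma t$, we obtain

$$\mathbb E|A\cap B|\le k\exp\Big[\frac\theta2\{u^2-(1-\theta)b^2\}\Big].$$

At $\theta=(b^2-u^2)/(2b^2)$, the exponent equals $-x^2(b+u)^2/(8b^2)\le-x^2/8$. □

**Lemma B.2.** *For $v\ge1$, the maximum of $n=\lfloor e^{v^2/2}\rfloor$ independent standard Gaussians lies in $[v-1,v+1]$, except with probability at most $e^{-v}+\exp(-e^{v/2}/12)$.*

*Proof.* The upper tail is at most $ne^{-(v+1)^2/2}\le e^{-v}$. The lower tail is at most $\exp\{-n\bar\Phi(v-1)\}$. Now use $n\ge e^{v^2/2}/2$ and $\bar\Phi(v-1)\ge\varphi(v-1/2)/2$, where $\varphi$ is the normal density. □

**Lemma B.3.** *Under (1), for every $k$, $\mathbb P(W_{(k)}+W_{(m+1-k)}>2\zeta_\alpha)\le\alpha$.*

*Proof.* The function $(W_{(k)}+W_{(m+1-k)})/2$ is 1-Lipschitz and odd in $\xi$. Zero is therefore a median, and (F1) applies. □

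## C Proof of Theorem 2

*Part (a).* Validity follows from Theorem 1(a). Suppose the profile test accepts $z$. Then the sorted $z$ is within $\kappa_m$ of a profile. By Theorem 1(b), there is a null vector $W$ such that, with probability at least $3/4$, some permutation of $W$ lies within $\kappa_m+c_{1/4}$ of $z$. A symmetric rule that rejects $z$ with this margin has size at least $3/4$, so it is not valid.

*Part (b).* Fix $\delta\in(0,1)$ with $\sqrt{1-\delta^2}>1-\varepsilon$. Let $K$ be the largest integer with $4K^2\log^2K\le\log m$. Put $L=\log K$ and $R=\lceil e^{3L^2K}\rceil$. As $m\to\infty$, $2\log K\sim\log\log m$.

*Construction.* For $b=1,\dots,K$, block $b$ consists of the variables

$$\sqrt{1-\delta^2}\,g_b+\delta\,\xi_{b,i},\qquad i\le\lfloor e^{(Lb)^2/2}\rfloor,$$

each repeated $k_b=R^{K-b}$ times. All $g_b$ and $\xi_{b,i}$ are independent standard Gaussians. For large $m$, the blocks use at most $e^{4L^2K^2}\le m$ coordinates. Fill the rest with further copies of one variable from block 1.

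With probability tending to one, $\max_b|g_b|\le\delta L/8$. By Lemma B.2, with probability tending to one, $\max_i\xi_{b,i}$ and $-\min_i\xi_{b,i}$ are within 1 of $Lb$ for all $b$. On these events, and for $L\ge8$, the maximum $M_b$ of block $b$ is within $\delta L/4$ of $\delta Lb$. In particular, $M_b$ increases with $b$.

*Identification of ranks.* A coordinate of a later block can then exceed $M_b$ only if its $\xi$ exceeds $L(b-1)$. The expected number of later coordinates with such a $\xi$ is at most

$$k_b\sum_{j=1}^{K-b}R^{-j}e^{L^2\{(b+j)^2-(b-1)^2\}/2}\le k_b\sum_{j\ge1}R^{-j}e^{2jL^2K}\le2k_be^{-L^2K}.$$

By Markov's inequality and a union bound, with probability tending to one, fewer than $k_b$ coordinates exceed $M_b$ for every $b$. At least $k_b$ coordinates equal $M_b$, so $W_{(k_b)}=M_b$. In the same way, $W_{(m+1-k_b)}$ is the minimum of block $b$. Therefore, with probability tending to one,

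$$\max_k\frac{W_{(k)}+W_{(m+1-k)}}2\ \ge\ \sqrt{1-\delta^2}\,\max_bg_b-1\ >\ (1-\varepsilon)\sqrt{\log\log m}+\zeta_\alpha.\tag{6}$$

*Conclusion.* A valid $\psi^*$ accepts $W$ with probability greater than $1/2$. It therefore accepts some point $z$ satisfying (6), with the maximum attained at some $k$. The rule $z'\mapsto\mathbb 1\{z'_{(k)}+z'_{(m+1-k)}>2\zeta_\alpha\}$ is symmetric and, by Lemma B.3, valid. It rejects $z$ with the stated margin. □

## D Proof of Theorem 3

We may assume that $H$ is nonempty.

*Window threshold.* Suppose $Z_j=W_j=\langle v_j,\xi\rangle$ for $j\in H$, where $\xi$ is Gaussian or a sign vector. A pair that is thin for $Z$ is also thin for $Z_H$. It therefore suffices to bound the probabilities of the events

$$E_{y,u}=\Big\{(y,u)\text{ is thin for }Z_H,\ \ \max_{j\in H}|Z_j|>\sqrt{y^2+u^2}+r_{y,u}\Big\}.$$

Fix $(y,u)$ and put $x=r_{y,u}/3$. Let $\omega$ be a median of $\max_{j\in H}W_j$. By symmetry, it is also a median of $\max_{j\in H}(-W_j)$.

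If $\omega\le\sqrt{y^2+u^2}+2x$, then (F2) gives $\mathbb P(E_{y,u})\le8e^{-x^2/16}$.

Otherwise, $t=\omega-x$ exceeds $\sqrt{y^2+(u+x)^2}$. Take a $\rho$-correlated copy with $\rho=y/t$, so that $\sqrt{1-\rho^2}\,t\ge u+x$. Let $J$ be the first maximizer of $W'_j$ over $H$. By (F2) and (F3), except with probability $4e^{-x^2/16}+2e^{-x^2/2}$,

$$t\le W_J'\le t+2x\qquad\text{and}\qquad|W_J-\rho W_J'|\le x.\tag{7}$$

These inequalities imply $|W_J-y|\le3x=r_{y,u}$.

Let $A=\{J\}$ if $W_J'\ge t$, and $A=\emptyset$ otherwise. Let $B=\{j\in H:|W_j-y|\le r_{y,u}\}$ if this set has at most $e^{u^2/2}$ elements, and $B=\emptyset$ otherwise. If (7) holds and the pair is thin for $Z_H$, then $J\in A\cap B$. By Lemma B.1 with $k=1$, this has probability at most $e^{-x^2/8}$.

In both cases,

$$\mathbb P(E_{y,u})\le8e^{-x^2/16}=\frac{\alpha}{(|y|+u+2)^3}.$$

There are $2i+1$ pairs with $|y|+u=i$, and $\sum_{i\ge0}(2i+1)/(i+2)^3<1$. A union bound proves the window claim in (a).

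For (b), the rows $(D_{ij})_{j\in H}$ are independent and symmetric. Multiplying them by independent signs $\xi_i$ does not change their joint law. Thus $Z_H$ has the law of $(\langle v_j,\xi\rangle)_{j\in H}$, where $v_j$ is the normalized $j$th column of $D$ and $\xi$ is independent of $D$. Apply the preceding argument conditionally on $D$.

*Spacing threshold.* Apply Lemma D.1 to $G=(Z_H,-Z_H)$. Then $G_{(1)}=M_H$ and $G_{(k+1)}\le a_{k+1}$. The $k$th term in the definition of $\hat t_{\rm sp}$ is the larger root $t$ of

$$t^2-(t+a_{k+1})^2/4=2L_k,$$

and this root exceeds $a_{k+1}$. The function $\bar\Phi(x)e^{x^2/2}$ is decreasing. So if $M_H$ exceeds the root,

$$\bar\Phi(M_H)\le e^{-L_k}\,\bar\Phi\Big(\frac{M_H+a_{k+1}}2\Big)\le e^{-L_k}\,\bar\Phi\Big(\frac{G_{(1)}+G_{(k+1)}}2\Big).$$

This has probability at most $ke^{-L_k}\le\alpha/(k+1)^2$. The sum over $k\ge1$ is less than $\alpha$.

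*Mirror threshold.* Since $\min_jZ_j\le\min_{j\in H}Z_j$, a false flag implies $\max_{j\in H}Z_j+\min_{j\in H}Z_j>2\zeta_\alpha$. Apply Lemma B.3 to $Z_H$ with $k=1$. □

### D.1 Technical lemma

**Lemma D.1.** *Let $G\in\mathbb R^N$ be centered Gaussian with unit variances, and set $G_{(l)}=-\infty$ for $l>N$. For all $k\ge1$ and $\eta\in(0,1)$,*

$$\mathbb P\left\{\bar\Phi(G_{(1)})\le\eta\,\bar\Phi\Big(\frac{G_{(1)}+G_{(k+1)}}2\Big)\right\}\le k\eta.$$

*Proof.* For $k\ge N$ this is the union bound. Let $k<N$, and break ties by index.

Fix $j$ and write $G_i=\gamma_{ij}G_j+R_i$, where $|\gamma_{ij}|\le1$ and the vector $R$ is independent of $G_j$. With $R$ fixed, each difference $G_j-G_i$ is nondecreasing in $G_j$. The values of $G_j$ that place $j$ in the top $k$ thus form a half-line. Its left endpoint $V_j\in[-\infty,\infty]$ depends only on $R$. Exactly $k$ indices are in the top $k$, so

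$$\sum_j\mathbb E\bar\Phi(V_j)=k.$$

Now let $j$ be the top index, and put $b=(G_{(1)}+G_{(k+1)})/2$. Lower $G_j$ to any $x>b$, keeping $R$ fixed. Each of the $N-k$ coordinates outside the original top $k$ is then at most $G_{(k+1)}+G_{(1)}-x<x$. Hence $j$ stays in the top $k$, and $V_j\le b$. If $G_{(1)}=G_{(k+1)}$, this inequality is immediate.

The event in the lemma is therefore contained in $\bigcup_j\{\bar\Phi(G_j)\le\eta\bar\Phi(V_j)\}$. Since $\bar\Phi(G_j)$ is uniform and independent of $V_j$, this union has probability at most $k\eta$. □

## E Proof of Theorem 4

*Part (a).* Write $\Lambda=\Lambda(T)$, which is at least 1. Take $u=\lceil\sqrt{2\log s}\rceil$ and $y=\lceil M_H+60\Lambda\rceil$. Then $y+u+2\le2T+4+60\Lambda\le62e^{\Lambda^2}$, and $1/\alpha\le e^{\Lambda^2}$. Hence

$$r_{y,u}^2\le144\,(\log8+3\log62+4\Lambda^2)<(60\Lambda)^2.$$

The window around $y$ thus lies in $(M_H,\infty)$. It contains at most $s\le e^{u^2/2}$ statistics, so $(y,u)$ is thin. It follows that

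$$\hat t_{\rm win}\le T+(60\Lambda+1)+1+60\Lambda\le T+122\Lambda.$$

On the event $M_H\le t$ we have $a_{s+1}\le t$. Taking $k=s$ gives

$$\hat t_{\rm sp}\le\frac{t+2\sqrt{t^2+6L_s}}3\le t+\frac{2L_s}t.$$

The density of $|Z_j|$ is bounded by 1, so $\mathbb P(t^*<|Z_j|\le t^*+2L_s/t^*)\le2L_s/t^*$. This proves (3).

*Part (b).* Every $Z_j$ is at least $W_j\ge-M$. Repeat the first calculation with $T=M$, $u=0$ and center $-\lceil M+60\Lambda\rceil$. The window lies in $(-\infty,-M)$ and is empty, which gives the bound on $\hat t_{\rm win}$. Finally, $\hat t_{\rm mir}\le2\zeta_\alpha+\max_j(-W_j)$, and $\max_j(-W_j)$ has the law of $\max_jW_j$. □

## F Proof of Theorem 5

Let $\Delta$ denote the signal size in the class under consideration.

*Part (a).* By (F1), $M_H\le M\le w+O_{\mathbb P}(1)$, uniformly over the class. Theorem 4 then gives $\hat t_{\rm win}\le(1+o_{\mathbb P}(1))\Delta/c$. A coordinate with $|\mu_j|\ge\Delta$ has $|Z_j|\ge\Delta-O_{\mathbb P}(1)$. Since $c>1$ and $\Delta\to\infty$, it is flagged with probability tending to one.

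*Part (b).* We construct a null under which all but the $s$ most extreme members of a large block are hidden among many low-rank statistics. For $\mathcal A_+$, set $s=1$. Fix $\varepsilon\in(0,1/2)$ such that $\sigma=\sqrt{1-\varepsilon^2}$ satisfies $\sigma(1-2\varepsilon)>c$. Put

$$d=\lfloor w^2\rfloor-1,\qquad v=(1-\varepsilon)w,\qquad n=\big\lceil s\,e^{(1-2\varepsilon)^2w^2/2}\big\rceil.$$

Let $g_0,\xi_1,\dots,\xi_n\sim N(0,1)$ and $g\sim N(0,I_d)$, and let $U_1,U_2,\dots$ be uniform on the unit sphere of $\mathbb R^d$, all independent. Let $\theta_1,\dots,\theta_s$ be the $s$ values $\xi_i$ of largest absolute value.

*Two random lists.* For $m>n$, arrange each of the following lists in uniformly random order:

$$Z^0:\quad\varepsilon g_0+\sigma\xi_i\ \ (i\le n),\qquad\langle U_j,g\rangle\ \ (j\le m-n);$$

$$Z(y):\quad y+\sigma\theta_i\ \ (i\le s),\qquad\langle U_j,g\rangle\ \ (j\le m-s).$$

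Given the $U_j$ and the order, $Z^0$ is centered Gaussian with unit variances. A valid rule $\psi$ therefore rejects $Z^0$ with probability at most $\alpha$.

Let $E$ be the event that $\sigma\|\theta\|_\infty\ge\Delta$ and $\min_i|\theta_i|\le v$. For $\mathcal A_+$, also require $\theta_1>0$. The first requirement has probability tending to one by Lemma B.2, because $\sqrt{2\log n}\ge(1-2\varepsilon)\sqrt{w^2+2\log s}$. By Markov's inequality, the second fails with probability at most $2ne^{-v^2/2}/s\to0$. Thus $\mathbb P(E)\ge1/2-o(1)$.

The event $E'=\{\varepsilon|g_0|+v<\|g\|_2\}$ also has probability tending to one. Hence, as $w\to\infty$,

$$\mathbb P\big(\psi(Z^0)=0,\ E\cap E'\big)\ge1/2-\alpha-o(1),\tag{8}$$

uniformly in $m$ and $\psi$.

*Hiding the remaining values.* Fix a large $w$, and condition on $(\theta,g_0,g)$ in $E\cap E'$. The values $\langle U_j,g\rangle$ are i.i.d. with a density $f$ that is continuous and positive on $(-\|g\|_2,\|g\|_2)$. The $n-s$ values $\xi_i$ outside $\theta$ are i.i.d. Gaussians truncated to $|\xi_i|\le\min_l|\theta_l|\le v$. The corresponding entries of $Z^0$ thus have a bounded density $h$, supported on a compact subset of that interval. In particular, $\Gamma=\int h^2/f$ is finite.

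The lists $Z^0$ and $Z(\varepsilon g_0)$ differ in law only in that a uniformly random set $S$ of $n-s$ positions, among the $m-s$ available, is drawn from $h$ rather than $f$. Let $S'$ be an independent copy of $S$. The $\chi^2$-divergence between the two conditional laws is at most

$$\mathbb E\,\Gamma^{|S\cap S'|}-1\le\frac{n^2\,\Gamma^n}{m-s}\longrightarrow0\qquad(m\to\infty).$$

By dominated convergence, the conditional total variation distance, averaged over $E\cap E'$, tends to zero. This bound does not involve $\psi$. By (8), for all large $w$ and then all sufficiently large $m$,

$$\mathbb P\big(\psi(Z(\varepsilon g_0))=0,\ E\big)\ge(1-2\alpha)/4.$$

*Restoring unit variances.* The density of $\varepsilon g_0$ is at most $1/\varepsilon$ times that of $g_0$. Also, $g_0$ is independent of $E$ and of all other randomness in $Z(y)$. Therefore

$$\mathbb P\big(\psi(Z(g_0))=0,\ E\big)\ge\varepsilon(1-2\alpha)/4.$$

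Given $\theta$, the $U_j$ and the order, $Z(g_0)$ follows model (1), with nonzero means $\sigma\theta_1,\dots,\sigma\theta_s$. Each noise coordinate is the inner product of $(g_0,g)$ with a unit vector, so $w(\Sigma)\le\sqrt{d+1}\le w$. On $E$, this model belongs to the class. Some member of the class thus has Type-II error at least $\varepsilon(1-2\alpha)/4$. □
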